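# Sharp Dimension Ranges for Stationary Characterizations of Local Borwein Proper Efficiency in Generic Smooth Multiobjective Problems with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when first-order conditions single out the local Borwein proper efficient solutions among the local Pareto solutions of a generic smooth problem with $n$ variables, $p$ objectives and $m$ vanishing constraints. No convexity is assumed. Kuhn–Tucker properness and local Borwein properness agree at every point of a generic problem if and only if $p\le4$, or $2n\le p+2$, or $n-m\ge2p-5$. The same is true for $m$ ordinary inequality constraints. For $m\ge1$ and $n,p\ge2$, the strictly strong stationary condition generically characterizes local Borwein properness among local Pareto solutions if and only if $n-m\ge2p-2$. Both results follow from sharp bounds on the dimensions of the exceptional sets. The bounds hold for an open dense set of $C^\infty$ data. They also hold after almost every linear perturbation of the objectives of any $C^\infty$ problem satisfying the linear independence constraint qualification.

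**Keywords:** Borwein proper efficient solution; Kuhn–Tucker properness; vanishing constraints; stationary condition; genericity

**MSC:** 90C29; 90C46; 58K25

## 1. Introduction

Proper efficiency excludes Pareto solutions at which a gain in one objective costs only a loss of higher order in the others. Kuhn and Tucker [1] expressed this idea through derivatives, which leads to strictly positive multipliers. Geoffrion [2] and Borwein [3] expressed it through objective values. The second kind of properness implies the first under a constraint qualification, and the converse holds for convex problems (see [2,4]).

Without convexity the converse fails, as $f(t)=(t^4,-t^2)$ shows at $t=0$. A small perturbation destroys this example, however. It is therefore natural to ask whether the two notions differ only for degenerate data.

We study this question for the multiobjective mathematical program with vanishing constraints (MMPVC)

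$$
\begin{aligned}
\min\ & f(x)=(f_1(x),\dots,f_p(x))\\
\text{s.t. }& h_i(x)\ge0,\quad h_i(x)g_i(x)\le0,\qquad i=1,\dots,m,
\end{aligned}
$$

where $x\in\mathbb R^n$, $n,p\ge1$, $m\ge0$, and all functions are of class $C^\infty$. Taking $g_i\equiv-1$ gives ordinary inequality constraints.

Achtziger and Kanzow [5] introduced the scalar problem, and Sadeghieh et al. [6] studied stationarity for several objectives. For locally Lipschitz data, Huang and Zhu [7] related Borwein proper efficiency to a strictly strong stationary condition. Their necessary condition uses an Abadie-type qualification, a closedness assumption and a further limit condition. Their sufficient condition uses convex objectives and quasi-convex constraints. Weakest constraint qualifications for smooth multiobjective multiplier rules are given in [8,9].

The generic theory of Pareto optima goes back to Smale [10], Wan [11] and de Melo [12]. Smale's assumption that $Df$ has corank at most one is generic for unconstrained problems with $n\ge2p-3$. The question above concerns precisely the points of higher corank. For scalar problems, generic optimality conditions are treated in [13], and with vanishing constraints in [14]. To our knowledge, the dimensions in which the notions of proper efficiency generically agree have not been determined.

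We show that the answer is governed by the integers

$$
\Delta_1=\max_{n-m\le k\le n}\min\{2p-6-k,\ 2k-p-3\},\qquad
\Delta_2=\max_{n-m\le k\le n-1}\min\{2p-3-k,\ k-1\}.
\tag{1}
$$

Here $k$ is an integer, and $\Delta_2=-1$ if $m=0$. For generic smooth data, the Kuhn–Tucker proper points that are not locally Borwein proper form a set of dimension at most $\Delta_1$. Those that are not strictly strong stationary form a set of dimension at most $\Delta_2$. A negative bound means that the set is empty, and each nonnegative bound is attained on a nonempty open set of problems.

Since $\Delta_1\le p-5$, the two classical local notions generically coincide whenever there are at most four objectives. With five objectives and four variables, they can differ in a way that no small perturbation removes.

Section 2 collects definitions and tools. Section 3 derives conditions on the Taylor polynomial at an exceptional point, proves the dimension bounds, and shows that they are sharp. The treatment of linear perturbations adapts Mather's method for generic projections [15]; see also [16]. Section 4 concludes.

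## 2. Preliminaries

Inequalities between vectors are componentwise, and $e_i$ denotes a standard basis vector. A *coordinate subspace* is a subspace spanned by such vectors. The dimension of a set is its Hausdorff dimension, and a negative upper bound means that the set is empty. The space of data $(f,h,g)$ carries the strong Whitney $C^\infty$ topology. A property is *generic* if it holds on an open dense subset of this space.

Let $S$ be the feasible set and $T(S,\bar x)$ its contingent cone at $\bar x\in S$. As in [5,7], the constraint indices are divided into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the subscripts are the signs of $h_i(\bar x)$ and $g_i(\bar x)$. The *active functions* are the $h_i$ with $i\in I_{0+}\cup I_{00}\cup I_{0-}$ and the $-g_i$ with $i\in I_{+0}\cup I_{00}$. The linear independence constraint qualification (LICQ) holds at $\bar x$ if their gradients are linearly independent.

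**Definition 1** ([7]). A point $\bar x\in S$ is *Pareto efficient* if $(f(S)-f(\bar x))\cap(-\mathbb R^p_+)=\{0\}$. It is *Borwein proper* if

$$\operatorname{cl}\operatorname{cone}(f(S)-f(\bar x))\cap(-\mathbb R^p_+)=\{0\}.$$

The local notions are obtained by intersecting $S$ with some neighborhood of $\bar x$.

Thus $\bar x$ fails to be Borwein proper exactly when there are $x^\nu\in S$ with

$$
r_\nu:=\|f(x^\nu)-f(\bar x)\|>0,\qquad \frac{f(x^\nu)-f(\bar x)}{r_\nu}\to-v,\qquad v\ge0,\ \|v\|=1.
\tag{2}
$$

It fails to be locally Borwein proper exactly when one can also require $x^\nu\to\bar x$. Excluding (2) amounts to bounding the largest gain by a constant times the largest loss. Hence Definition 1 is equivalent to Geoffrion's definition.

**Definition 2.** A local Pareto solution $\bar x$ is *Kuhn–Tucker proper* (KT proper) if

$$Df(\bar x)\,T(S,\bar x)\cap(-\mathbb R^p_+)=\{0\}.\tag{3}$$

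For ordinary inequalities satisfying LICQ, this is the local form of the definition in [1]. Condition (3) is also the smooth case of the conclusion of [7] (Lemma 3).

**Definition 3** ([6,7]). A point $\bar x\in S$ is *strictly strong stationary* if there are $\lambda>0$, $\zeta^h$ and $\zeta^g$ such that

$$\sum_j\lambda_j\nabla f_j(\bar x)+\sum_i\bigl(\zeta_i^g\nabla g_i(\bar x)-\zeta_i^h\nabla h_i(\bar x)\bigr)=0,$$

$$\zeta^h_i=0\ (i\in I_{+0}\cup I_{+-}),\quad \zeta^h_i\ge0\ (i\in I_{00}\cup I_{0-}),\quad \zeta^g_i\ge0\ (i\in I_{+0}),\quad \zeta^g_i=0\ (i\notin I_{+0}).$$

Taking difference quotients shows that locally Borwein proper points are KT proper. So are strictly strong stationary local Pareto solutions, because $\lambda^\top Df(\bar x)\ge0$ on $T(S,\bar x)$. The three notions can therefore differ only on the sets

$$
\begin{aligned}
E_1&=\{x\in S: x\text{ is KT proper but not locally Borwein proper}\},\\
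E_2&=\{x\in S: x\text{ is KT proper but not strictly strong stationary}\}.
\end{aligned}
$$

We use the standard dimension theory of semialgebraic sets [17]. Among $q\times r$ matrices, those of rank $\rho$ have codimension $(q-\rho)(r-\rho)$. For $q\ge1$, those that are not surjective have codimension $\max\{0,r-q+1\}$.

**Lemma 1.** *Let $\Sigma$ be a semialgebraic set of codimension at least $n-\Delta$ in the space of third-order Taylor polynomials of maps $\mathbb R^n\to\mathbb R^q$. For a generic smooth map, the points at which its Taylor polynomial belongs to $\Sigma$ form a set of dimension at most $\Delta$.*

This is Thom's jet transversality theorem [18], applied to a Whitney stratification of $\operatorname{cl}\Sigma$. Transversality to a closed Whitney stratified set is an open condition [19].

**Lemma 2** ([20], Theorem 3.4.3). *If a $C^\infty$ map between manifolds has rank at most $\rho$ everywhere, then its image has dimension at most $\rho$.*

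**Lemma 3** (Mather [15]). *Let $\Psi(x,\Pi)$ be a smooth map into a Euclidean space, where $x$ ranges over a manifold and $\Pi$ over a Euclidean space. For almost every $\Pi$, the derivatives $D_x\Psi$ and $D\Psi$ have the same range at every zero of $\Psi(\cdot,\Pi)$.*

**Proof.** Near a zero at which $D\Psi$ has rank $\rho$, choose $\rho$ components with independent differentials. Their common zeros form a manifold, and countably many such manifolds cover the zeros of rank $\rho$. By Sard's theorem, almost every $\Pi$ is a regular value of all their projections to the parameter space. For such $\Pi$, the derivative in $x$ of the chosen components already has rank $\rho$. □

## 3. Main Results

Suppose that LICQ holds at $\bar x$. Complete the active functions to a chart centered at $\bar x$ by adding $s$ further coordinates. Let $H$ be the $s$-dimensional coordinate subspace on which the active functions vanish.

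In this chart, $S$ coincides near $0$ with a cone $K$. This cone is the product of $H$ and the following factors:

- $\mathbb R_+$ for each index in $I_{+0}\cup I_{0-}$;
- $\{0\}$ for each index in $I_{0+}$;
- $\mathbb R_+^2\cup(\{0\}\times\mathbb R)$, in the coordinates $(h_i,-g_i)$, for each $i\in I_{00}$.

A *branch* $P$ is obtained by choosing one of the two pieces for each $i\in I_{00}$. Every branch is a product of copies of $\mathbb R$, $\mathbb R_+$ and $\{0\}$.

Write $f-f(\bar x)$ in the chart as

$$F(x)=Ax+B(x,x)+C(x,x,x)+O(\|x\|^4),$$

with $B$ and $C$ symmetric. Let $\mathcal J$ be the vector space of triples $(A,B,C)$, identified with polynomial maps. Separating the polyhedral cone $AP$ from the negative unit simplex shows that (3) is equivalent to

$$\text{for every branch }P\text{ there is }\lambda^P>0\text{ with }(\lambda^P)^\top A\ge0\text{ on }P.\tag{4}$$

Strictly strong stationarity means that one vector $\lambda>0$ works for all branches.

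The next definition describes the Taylor polynomials that can occur on $E_1$.

**Definition 4.** A *type* $\tau=(L,M,M',Q,j)$ consists of coordinate subspaces $L,M,M'\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^p$, and an index $j\in\{1,\dots,p\}$, such that

$$H\subseteq L\subseteq M\cap M',\qquad\dim M\ge n-m.$$

For $(A,B,C)\in\mathcal J$, put $N=L\cap\ker A$ and $Y=AM'+Q$. Let $\Sigma_\tau$ be the set of triples for which some $d\in N\setminus\{0\}$ exists and the following hold:

(a) $e_j\notin AL$ and $AM+\mathbb Re_j\ne\mathbb R^p$;

(b) $\{y\in M':Ay\in Q\}=N$;

(c) $B(d,d)\in Y$ and $Z:=Y+B(d,N)\ne\mathbb R^p$;

(d) if $L=H$ and $Z$ is a hyperplane, then $2B(d,z)+C(d,d,d)\in Z$, where $z\in M'$ satisfies $Az+B(d,d)\in Q$.

By (b) and (c), the vector $z$ exists and is unique modulo $N$. Hence (d) does not depend on its choice. There are finitely many types, and each $\Sigma_\tau$ is semialgebraic.

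**Lemma 4.** *If LICQ holds at $\bar x\in E_1$, then $(A,B,C)\in\Sigma_\tau$ for some type $\tau$.*

**Proof.** *Step 1: choice of a branch.* Take $x^\nu\to0$ in $K$, together with $r_\nu$ and $v$, as in (2). Passing to a subsequence, assume that each ratio $|x_i^\nu|/r_\nu$ converges in $[0,\infty]$. Replace by zero the coordinates for which this limit is zero. This preserves feasibility and changes $F(x^\nu)$ by $o(r_\nu)$.

We may thus assume that $F(x^\nu)/r_\nu\to-v$ and that, for some $\epsilon>0$, each coordinate either vanishes for all $\nu$ or satisfies $|x_i^\nu|\ge\epsilon r_\nu$ for all $\nu$.

For $i\in I_{00}$, choose the piece $\{0\}\times\mathbb R$ if the coordinate $h_i$ vanishes along the sequence, and $\mathbb R^2_+$ otherwise. The resulting branch $P$ contains the sequence. Let $M$ be spanned by the $e_i$ for which the factor of $P$ is $\mathbb R$ or $x^\nu_i\ne0$. Each of the $m$ constraints leaves at most one coordinate outside $M$, so $\dim M\ge n-m$. Moreover,

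$$x^\nu+y\in P\quad\text{whenever }y\in M,\ \|y\|\le\epsilon r_\nu.\tag{5}$$

*Step 2: first-order conditions.* Let $\lambda=\lambda^P$ be given by (4). Then $\lambda^\top F(x^\nu)\ge-O(\|x^\nu\|^2)$, whereas $\lambda^\top F(x^\nu)/r_\nu\to-\lambda^\top v<0$. Hence $r_\nu=O(\|x^\nu\|^2)$.

Along a subsequence, $x^\nu/\|x^\nu\|\to d\in P$ and $r_\nu/\|x^\nu\|^2\to r\ge0$. Taylor's formula gives $Ad=0$ and

$$Ax^\nu/\|x^\nu\|^2\to-rv-B(d,d).$$

Since $AP$ is closed,

$$-B(d,d)\in AP+\mathbb R^p_+.\tag{6}$$

Let $L$ be spanned by the $e_i$ for which the factor of $P$ is $\mathbb R$ or $d_i\ne0$. Then $H\subseteq L\subseteq M$ and $d\in N$. The functional $\lambda^\top A$ is nonnegative on $P+\mathbb Rd$, which contains $L$. It therefore vanishes on $L$, and no $e_j$ belongs to $AL$.

Choose $j$ with $v_j>0$, and suppose that $AM+\mathbb Re_j=\mathbb R^p$. Then the derivative of $(F_l)_{l\ne j}$ at $0$ is surjective on $M$. The implicit function theorem provides $y^\nu\in M$ with $\|y^\nu\|=o(r_\nu)$ and

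$$F_l(x^\nu+y^\nu)=-r_\nu v_l\le0\qquad(l\ne j).$$

For large $\nu$, these points are feasible by (5), and $F_j(x^\nu+y^\nu)=-r_\nu v_j+o(r_\nu)<0$. This contradicts local Pareto efficiency. Thus (a) holds.

*Step 3: higher-order conditions.* Apply Carathéodory's theorem to (6) in $\mathbb R^p/AL$. It expresses $-B(d,d)$, modulo $AL$, as a combination with positive coefficients of some vectors $Ae_i$, whose factor in $P$ is $\mathbb R_+$, and some $e_l\in\mathbb R^p$. The selected vectors are linearly independent modulo $AL$; the selection may be empty.

Let $M'$ be spanned by $L$ and the selected $e_i$, and let $Q$ be spanned by the selected $e_l$. Independence gives (b). We also obtain $z\in M'$ and $u\in Q$, both positive in the selected coordinates, such that

$$Az+B(d,d)=-u.$$

In particular, $B(d,d)\in Y$. Put $\theta=2B(d,z)+C(d,d,d)$. For $y\in N$ and $w\in M'$, the curve $x(t)=td+t^2(z+y)+t^3w$ lies in $P$ for small $t>0$, and

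$$F(x(t))=-t^2u+t^3\bigl(\theta+2B(d,y)+Aw\bigr)+O(t^4).\tag{7}$$

Let $\Omega=\{\omega\in\mathbb R^p:\omega_l<0\text{ whenever }u_l=0\}$. This is a nonempty open cone with $\Omega+Q=\Omega$. If $\theta+Z$ met $\Omega$, suitable $y$ and $w$ would make every component of (7) negative for small $t>0$. Hence $(\theta+Z)\cap\Omega=\emptyset$, which proves (c).

If $L=H$, we can replace $d$ by $-d$, so $-\theta+Z$ also misses $\Omega$. If moreover $Z$ is a hyperplane, the image of $\Omega$ in the line $\mathbb R^p/Z$ contains an open half-line from the origin. It can miss the classes of both $\theta$ and $-\theta$ only if $\theta\in Z$. This proves (d). □

**Lemma 5.** *Every $\Sigma_\tau$ has codimension at least $s-\Delta_1$ in $\mathcal J$.*

**Proof.** Put $\ell=\dim L$ and $k=\dim M$. It suffices to treat the part of $\Sigma_\tau$ on which $c=p-\dim AL$ is fixed. Condition (a) gives $c\ge2$, and

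$$\kappa:=\dim N=\ell-p+c\ge1.$$

The rank condition on $A|_L$ has codimension $c\kappa$. For fixed $A|_L$, the other $k-\ell$ columns of $A|_M$ fail to span $\mathbb R^p/(AL+\mathbb Re_j)$, which has dimension $c-1$. The admissible matrices $A$ therefore have codimension at least

$$c\kappa+\max\{0,k-\ell-c+2\}.\tag{8}$$

Fix such an $A$, and put $q=p-\dim Y$. For a fixed unit vector $d\in N$, the assignment

$$B\longmapsto\bigl(B(d,\cdot):N\to\mathbb R^p/Y\bigr)$$

is a linear surjection onto the space of all linear maps $N\to\mathbb R^p/Y$. Condition (c) requires this map to vanish at $d$ and to have rank $q-a$, where $a=\operatorname{codim}Z\ge1$. These requirements have codimension $q+a\beta$, where $\beta=\kappa-1-q+a\ge0$. Allowing $d$ to vary over the unit sphere of $N$ leaves codimension at least

$$q+a\beta-(\kappa-1)=a+(a-1)\beta\ge a.$$

If $\ell=s$ and $a=1$, condition (d) also confines $C$ to an affine hyperplane for each $(A,B,d)$. Consequently, the admissible pairs $(B,C)$ have codimension at least $2$ if $\ell=s$, and at least $1$ if $\ell>s$. In both cases it is at least $s-\ell+2$. Together with (8), this gives

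$$s-\operatorname{codim}\le\ell-2-c\kappa-\max\{0,k-\ell-c+2\}.$$

Since $c\kappa\ge c\ge p-\ell+1$, the right side is at most $2\ell-p-3\le2k-p-3$. Since $\ell=p-c+\kappa$, it is also at most

$$2\ell-k-4+c-c\kappa=2p-k-4-c-(c-2)\kappa\le2p-6-k.$$

As $n-m\le k\le n$, it is at most $\Delta_1$. □

For $E_2$, first derivatives suffice.

**Lemma 6.** *For each cone $K$ there is a semialgebraic set $\Sigma'\subseteq\mathbb R^{p\times n}$, either empty or of codimension at least $s-\Delta_2$, that contains $A$ whenever $\bar x\in E_2$ satisfies LICQ and has local model $K$.*

**Proof.** Put $b=|I_{00}|$ and $c=p-\dim AH$. All vectors in (4) annihilate $AH$. If $b=0$, there is only one branch. If $c=1$, the vectors $\lambda^P$ are positive multiples of each other. In both cases $\bar x$ is strictly strong stationary. Hence $b\ge1$ and $c\ge2$.

Let $M$ be spanned by $H$ and the coordinate directions of $g_i$, $i\in I_{00}$. Its dimension $k=s+b$ lies between $n-m$ and $n-1$. One branch contains $M$, so (4) implies $AM\ne\mathbb R^p$.

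With $\kappa=s-p+c\ge0$, these conditions on $A$ have codimension at least $c\kappa+\max\{0,b-c+1\}$. Thus $s-\operatorname{codim}\le s\le k-1$, and

$$s-\operatorname{codim}\le2p-k-c-1-(c-2)\kappa\le2p-3-k.$$

Take the union over $c$. □

**Theorem 1.** *For generic $C^\infty$ data, LICQ holds on $S$, and*

$$\dim E_1\le\Delta_1,\qquad\dim E_2\le\Delta_2.\tag{9}$$

**Proof.** Work in the space of third-order Taylor polynomials of $(f,h,g)$, and fix the index sets. If $\alpha$ functions are active, their vanishing has codimension $\alpha$. Dependence of their gradients adds $\max\{0,n-\alpha+1\}$. Failure of LICQ therefore has codimension at least $n+1$.

Under LICQ we have $\alpha=n-s$. The chart can be completed by $s$ of the original coordinates, shifted to vanish at $\bar x$, and there are finitely many such choices. For each choice, $(A,B,C)$ depends rationally on the Taylor polynomial of the data. When the polynomials of $h$ and $g$ are fixed, it is a surjective linear function of the polynomial of $f$.

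By Lemmas 4–6, the Taylor polynomials at points of $E_i$ satisfying LICQ lie in a semialgebraic set of codimension at least $(n-s)+(s-\Delta_i)=n-\Delta_i$. Apply Lemma 1 to these finitely many sets. □

The conditions defining $\Sigma_\tau$ involve second and third derivatives. Nevertheless, linear perturbations of the objectives are enough.

**Theorem 2.** *Let $f,h,g$ be arbitrary $C^\infty$ data such that LICQ holds on $S$. For Lebesgue almost every $\Pi\in\mathbb R^{p\times n}$, the problem with objective $f(x)+\Pi x$ satisfies (9).*

**Proof.** The feasible points with given index sets are covered by countably many charts. It suffices to treat the points $\xi\in H$ of one sufficiently small chart. Translation by $\xi$ preserves $K$, so the preceding lemmas apply at each such point. Let $\Phi$ be the inverse of the chart and put $F_\Pi=f\circ\Phi+\Pi\Phi$.

The map $(\xi,\Pi)\mapsto DF_\Pi(\xi)$ is a submersion. Parametric transversality, applied to the strata of $\Sigma'$, gives the bound for $E_2$. For $E_1$, fix a type $\tau$. Products and compositions below are truncated after degree three.

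*Step 1: finitely many linear models.* Let $\mathfrak g$ be the space of polynomial maps $X:\mathbb R^n\to\mathbb R^n$ of degree at most three such that

- $X(0)=0$ and $X(M')\subseteq M'$;
- $DX(0)$ maps each of $H,L,M$ into itself.

The elements with invertible linear part form a Lie group $\mathcal G$, with tangent space $\mathfrak g$ at the identity.

The set $\Sigma_\tau$ is invariant under $F\mapsto F\circ\gamma$ for $\gamma\in\mathcal G$. This is clear for linear $\gamma$. If $\gamma$ has identity linear part, then $A$ is unchanged, and $B$ changes on $N\times N$ only by elements of $Y$. Finally, the inclusion in (d) says that $F=O(t^4)$ modulo $Q$ along some curve in $M'$ with initial velocity $d$. This property is invariant as well.

Take $F=(A,B,C)\in\Sigma_\tau$ and a corresponding $d$. Put

$$N_1=\{y\in N:B(d,y)\in Y\},\qquad N_2=\{y\in M:Ay\in\mathbb Re_j\}.$$

Choose a linear map $w:N_1\to M'$ with $Aw(y)+B(d,y)\in Q$. When the premise of (d) holds, we can adjust $w(d)$ by an element of $N$ and choose $w_3\in M'$ so that

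$$Aw_3+2B(d,w(d))+C(d,d,d)\in Q.$$

Otherwise put $w_3=0$. Compose $F$ with $x+\gamma_2(x,x)+\gamma_3(x,x,x)$, where the symmetric maps $\gamma_2,\gamma_3$ take values in $M'$ and satisfy $\gamma_2(d,y)=w(y)$ for $y\in N_1$ and $\gamma_3(d,d,d)=w_3$. The result belongs to the linear space $\mathcal M$ of triples $(A',B',C')$ defined by

$$A'N=0,\qquad A'N_2\subseteq\mathbb Re_j,\qquad B'(d,N_1)\subseteq Q,\qquad C'(d,d,d)\in Q.\tag{10}$$

The last condition is imposed only when the premise of (d) holds.

The space $\mathcal M$ is closed under multiplication by polynomials. Indeed, after multiplication by a linear form, the linear part is zero. The quadratic part vanishes on $N\times N$, and the cubic part at $d$ is a multiple of $B'(d,d)\in Q$.

Call an element of $\mathcal M$ *interior* if it has a neighborhood in $\mathcal M$ contained in $\Sigma_\tau$. The element just constructed is interior. To see this, consider the four linear maps

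$$A|_L,\qquad A|_{M'}\bmod Q,\qquad A|_M\bmod\mathbb Re_j,\qquad B(d,\cdot)|_N\bmod Y.$$

Their kernels are $N,N,N_2,N_1$. By (10), these subspaces remain in the kernels for nearby elements of $\mathcal M$, while ranks cannot decrease locally. Thus the first three ranks are locally constant, $AL$ and $Y$ vary continuously, and the fourth rank is locally constant too. Conditions (a)–(c) persist, and (d) holds with $z=0$.

Apart from the presence of the last condition, $\mathcal M$ is determined by the first of the two flags

$$\mathbb Rd\subseteq N_1\subseteq N\subseteq N_2\subseteq M,\qquad H\subseteq L\subseteq M'.$$

Any two flags have a common adapted basis, so there are finitely many such pairs up to linear isomorphism. An isomorphism between two of our pairs preserves $H,L,M,M'$, and hence belongs to $\mathcal G$. We conclude that finitely many spaces $\mathcal M$ suffice: every element of $\Sigma_\tau$ is carried by $\mathcal G$ to an interior element of one of them.

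*Step 2: transversality.* Fix one such $\mathcal M$. For $\xi\in H$ and $\gamma\in\mathcal G$, put $G(x)=F_\Pi(\xi+\gamma(x))$. Let $\Psi(\xi,\gamma,\Pi)$ be the class in $\mathcal J/\mathcal M$ of the Taylor polynomial of $G-G(0)$. Take $\Pi$ outside the null set of Lemma 3. We claim that $\Psi(\cdot,\cdot,\Pi)$ is a submersion at each of its zeros.

Let $\mathcal O$ be the algebra of polynomials truncated after degree three, so that $\mathcal O^p=\mathbb R^p\oplus\mathcal J$. Variations of $\gamma$ change $G$ by $DG\cdot X$, where $X\in\mathfrak g$. A variation $\eta\in H$ of $\xi$ changes it by $DG\cdot X_\eta$, where $X_\eta(x)=D\gamma(x)^{-1}\eta$.

The field $X_\eta$ is tangent to $M'$, and $X_\eta(0)\in H$. Hence its product with a linear form belongs to $\mathfrak g$ after truncation. The same is true for elements of $\mathfrak g$. It follows that

$$\mathcal R=\mathcal M+\{DG\cdot(X+X_\eta):X\in\mathfrak g,\ \eta\in H\}$$

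is an $\mathcal O$-submodule of $\mathcal O^p$. The range of $D_{(\xi,\gamma)}\Psi$ is $(\mathcal R+\mathbb R^p)/(\mathcal M+\mathbb R^p)$.

Put $\phi_i(x)=\Phi_i(\xi+\gamma(x))$. Variations of $\Pi$ produce all vectors $\phi_ie_l$. By Lemma 3, these belong to $\mathcal R+\mathbb R^p$. That space is therefore invariant under multiplication by each $\phi_i$. The $\phi_i$ form a coordinate system, so together with $1$ they generate $\mathcal O$. Thus $\mathcal R+\mathbb R^p$ is a submodule containing the constant vectors, and it equals $\mathcal O^p$. This proves the claim.

*Step 3: dimension.* The zeros $(\xi,\gamma)$ at which the Taylor polynomial of $G-G(0)$ is interior form a manifold $\mathcal V$. At such a zero, composition maps a neighborhood of $(G-G(0),\mathrm{id})$ in $\mathcal M\times\mathcal G$ into $\Sigma_\tau$. Its derivative has range $\mathcal M+DG\cdot\mathfrak g$. By Lemma 5, this range has codimension at least $s-\Delta_1$ in $\mathcal J$.

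By Step 2, variations of $\xi$ induce a surjection

$$H\longrightarrow\mathcal J/(\mathcal M+DG\cdot\mathfrak g).$$

If $\Delta_1<0$, this is impossible, and $\mathcal V$ is empty. Otherwise its kernel has dimension at most $\Delta_1$, so the projection $\mathcal V\to H$ has rank at most $\Delta_1$ everywhere. By Lemma 4 and Step 1, finitely many such projections cover the points of $E_1$ under consideration. Lemma 2 completes the proof. □

**Remark 1.** By Sard's theorem, LICQ holds on $S$ after almost every constant shift of $(h,g)$. Theorem 2 then applies to any smooth data. Moreover, (1) gives $\Delta_1\le p-5$ and $\Delta_2\le p-2$ for all $n$ and $m$.

We now show that neither bound can be lowered.

**Theorem 3.** *The following statements hold.*

*(i) If $\Delta_1\ge0$, there are smooth data with $g_i\equiv-1$, satisfying LICQ on $S$, with the following property. For all smooth data sufficiently $C^5$-close to them on the unit ball, $E_1$ contains a $\Delta_1$-dimensional manifold of strictly strong stationary points.*

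*(ii) If $\Delta_2\ge0$, there are smooth data satisfying LICQ on $S$ such that, for all smooth data sufficiently close in the same sense, $E_2$ contains a $\Delta_2$-dimensional manifold of locally Borwein proper points.*

*If the perturbation is also uniformly small on $\mathbb R^n$, the points can be taken globally Pareto efficient in (i) and globally Borwein proper in (ii).*

**Proof.** Fix a smooth function $\chi$ with $|\chi|\le1/2$ and $\chi(t)=t$ near zero. Unused constraints are given by $h_i\equiv1$ and $g_i\equiv-1$.

(i) Choose $k$ attaining $\Delta_1$ in (1). Set

$$(c,\kappa)=\begin{cases}(2,\ k-p+2),&k\ge p-1,\\(p-k+1,\ 1),&k<p-1,\end{cases}\qquad r=p-c.$$

Then $k=r+\kappa$ and $r=2+(c-1)\kappa+\Delta_1$. Use the variables

$$y=(\alpha,\beta,\Gamma,\eta)\in\mathbb R\times\mathbb R\times\mathbb R^{(c-1)\times\kappa}\times\mathbb R^{\Delta_1}=\mathbb R^r,$$

$$\xi=(t,z)\in\mathbb R\times\mathbb R^{\kappa-1},\qquad w\in\mathbb R^{n-k}.$$

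Impose $w\ge0$ through $n-k\le m$ constraints with $g_i\equiv-1$. Let $f=(y,\varphi,\psi)$, where

$$\varphi=-\sum y_i+\sum w_i+t^4+\|z\|^2+\alpha\chi(t)+\beta\chi(t)^2,\qquad \psi=\Gamma\xi-t^2(1,\dots,1)^\top\in\mathbb R^{c-1}.$$

For perturbed data, use the first $r$ objectives, the variables $\xi$, and the $n-k$ functions $h_i$ as new coordinates $(y,\xi,w)$. On a fixed small box, the feasible set is again $w\ge0$. The objectives are $(y,\tilde\varphi,\tilde\psi)$, with $\tilde\varphi,\tilde\psi$ close to $\varphi,\psi$ in $C^5$. In particular, $\partial_y\tilde\varphi<0$, $\partial_w\tilde\varphi>0$, and $\tilde\varphi$ is strongly convex in $z$.

Let $z(y,t)$ minimize $\tilde\varphi(y,t,\cdot,0)$, and let $\mu(y,t)$ be the minimum. These functions are $C^4$-close to those of the model, so $\partial_t^4\mu>0$. Consider the equations

$$\partial_t\mu=\partial_t^2\mu=\partial_t^3\mu=0,\qquad\partial_\xi\tilde\psi(y,t,z(y,t),0)=0.\tag{11}$$

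In the model, their left sides are

$$4t^3+\alpha+2\beta t,\qquad12t^2+2\beta,\qquad24t,\qquad\Gamma-2t(1,\dots,1)^\top e_1^\top.$$

Their Jacobian with respect to $(\alpha,\beta,t,\Gamma)$ is invertible at the origin. Hence (11) defines a manifold of points $\bar x=(\bar y,\bar t,z(\bar y,\bar t),0)$ near the origin, parametrized by small $\eta\in\mathbb R^{\Delta_1}$.

If a feasible point in the box satisfies $y\le\bar y$, then

$$\tilde\varphi(y,t,z,w)\ge\tilde\varphi(\bar y,t,z,0)\ge\mu(\bar y,t)\ge\mu(\bar y,\bar t).$$

Equality holds throughout only at $\bar x$. Thus $\bar x$ is Pareto efficient in the box.

At $\bar x$, both $\tilde\varphi$ and $\tilde\psi$ have zero derivative in $\xi$. For large $R$, the function $R\tilde\varphi+\sum_l\tilde\psi_l$ has negative derivatives in $y$ and positive derivatives in $w$. Positive weights on the objectives $y_i$ cancel the former. This proves strictly strong stationarity.

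Along the feasible curve $(\bar y,t,z(\bar y,t),0)$, the first $r$ objectives are constant and $\tilde\varphi$ changes by $O((t-\bar t)^4)$. Each component of $\tilde\psi$ has first derivative zero at $\bar t$ and second derivative close to $-2$. This curve yields (2), so $\bar x\in E_1$.

For the global statement, suppose that the perturbation is uniformly small. In the original coordinates, a feasible point dominating $\bar x$ satisfies $y_i\le\epsilon$, $w_i\ge-\epsilon$ and $\varphi\le\epsilon$. Here $\epsilon$ tends to zero with $\eta$ and the size of the perturbation. Therefore

$$\tfrac12\|y\|_1+\|w\|_1+t^4+\|z\|^2\le(2n+1)\epsilon.$$

Such a point lies in the box, where domination has been excluded.

(ii) Choose $k$ attaining $\Delta_2$. Put $r=\min\{k-1,p-2\}$ and $\kappa=k-1-r$, so that $r-\kappa=\Delta_2$. Use the variables

$$y=(y',\eta)\in\mathbb R^\kappa\times\mathbb R^{\Delta_2},\qquad z\in\mathbb R^\kappa,\qquad(a,b)\in\mathbb R^2,\qquad w\in\mathbb R^{n-k-1}.$$

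Set $h_1=a$ and $g_1=b$, and impose $w\ge0$ through $n-k-1\le m-1$ further constraints. The objectives are $y$, the function $\varphi$, and $p-r-1\ge1$ copies of $\psi$, where

$$
\begin{aligned}
\varphi&=-\sum y_i+\sum w_i+\|z\|^2-2a+b,\\
\psi&=-\sum y_i+\sum w_i+\|z\|^2+a-b+\sum y_i'\chi(z_i).
\end{aligned}
$$

After a perturbation, choose coordinates as in (i), so that the first $r$ objectives and the feasible set keep their form on a small box. Let $\tilde\psi$ be the average of the perturbed copies of $\psi$.

On the subspace $a=b=0$, $w=0$, consider the equations $\partial_z\tilde\varphi=\partial_z\tilde\psi=0$. In the model they read $2z=0$ and $2z+y'=0$. They therefore define a manifold of points $\bar x=(\bar y,\bar z,0,0,0)$, parametrized by small $\eta$.

The feasible set in the box is the union of

$$S_1=\{a\ge0,\ b\le0,\ w\ge0\},\qquad S_2=\{a=0,\ b\ge0,\ w\ge0\}.$$

Put $\sigma_1=\tilde\varphi+3\tilde\psi$ and $\sigma_2=3\tilde\varphi+\tilde\psi$. Both functions are convex in $z$ and increasing in $w$, and their derivatives in the $y_i$ lie in $[-6,-2]$. Moreover, $\partial_a\sigma_1>0$, $\partial_b\sigma_1<0$ and $\partial_b\sigma_2>0$. On $S_l$ we obtain

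$$\sigma_l(\bar y,z,a,b,w)\ge\sigma_l(\bar y,z,0,0,0)\ge\sigma_l(\bar x).$$

The mean value theorem in $y$ now gives, for each feasible $x$ in the box, a vector $\lambda(x)\in[1/p,6]^p$ such that

$$\lambda(x)^\top(\tilde f(x)-\tilde f(\bar x))\ge0,$$

where $\tilde f$ is the perturbed objective. This excludes (2) in the box, so $\bar x$ is locally Borwein proper.

All objectives have negative derivative at $\bar x$ in the direction

$$y_i=-\frac1{2r+2},\qquad z=0,\qquad(a,b)=(2,3),\qquad w=0.$$

Strictly strong stationarity would make a positive combination of these derivatives equal to $2\zeta_1^h\ge0$. Hence $\bar x\in E_2$.

For the global statement, put $\rho(x)=\|y\|_1+\|z\|^2+|a|+|b|+\|w\|_1$. On the whole feasible set of the model, the same two combinations give

$$\rho(x)\le(4+8r)\max\{0,f_1(x),\dots,f_p(x)\}.$$

Also, $\|f(x)\|$ is at most a constant times $\rho(x)$. Under a uniformly small perturbation, each feasible point becomes feasible for the model after a uniformly small change of $(a,b,w)$, and $f$ is affine in these variables with constant coefficients. Outside the box, $\rho$ is bounded away from zero. Hence, for small $\eta$ and some $c_0>0$, all feasible points outside the box satisfy

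$$\max_j\bigl(\tilde f_j(x)-\tilde f_j(\bar x)\bigr)\ge c_0\|\tilde f(x)-\tilde f(\bar x)\|.$$

This excludes (2) there as well. □

**Example 1.** The smallest instance of Theorem 3(i) has four variables, five objectives and no constraints. Near the origin it is

$$f(y_1,y_2,y_3,t)=\bigl(y_1,\ y_2,\ y_3,\ -y_1-y_2-y_3+t^4+y_1t+y_2t^2,\ y_3t-t^2\bigr).$$

The origin is a local Pareto solution, and the five gradients sum to zero there. Yet $f(0,0,0,t)=(0,0,0,t^4,-t^2)$ has unbounded trade-offs. Every sufficiently $C^5$-close smooth map has a point of $E_1$ near the origin.

The exact dimension ranges now follow.

**Corollary 1.** *Fix $n,p,m$ and consider $C^\infty$ data.*

*(i) KT properness and local Borwein properness generically agree at every feasible point if and only if*

$$p\le4\quad\text{or}\quad2n\le p+2\quad\text{or}\quad n-m\ge2p-5.\tag{12}$$

*Condition (12) is also necessary and sufficient for the generic validity of the statement that every strictly strong stationary local Pareto solution is locally Borwein proper. Both assertions remain true for problems with $m$ ordinary inequality constraints.*

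*(ii) Generically, every locally Borwein proper solution of MMPVC is strictly strong stationary if and only if*

$$m=0\quad\text{or}\quad n=1\quad\text{or}\quad p=1\quad\text{or}\quad n-m\ge2p-2.\tag{13}$$

*Outside these ranges, the respective statements fail on a nonempty open set of data.*

**Proof.** We have $\Delta_1\ge0$ exactly when $[n-m,n]$ contains an integer in $[(p+3)/2,\,2p-6]$. The latter interval is empty for $p\le4$ and contains $p-1$ for $p\ge5$. Hence $\Delta_1<0$ is equivalent to (12).

Likewise, $\Delta_2\ge0$ exactly when $[n-m,n-1]$ meets $[1,2p-3]$. Hence $\Delta_2<0$ is equivalent to (13). Now apply Theorems 1 and 3.

The data with all $g_i<0$ form an open set, and they describe the constraints $h\ge0$. Restricting the generic set of Theorem 1 to these data and projecting to $(f,h)$ gives an open dense set of inequality-constrained problems. The examples in Theorem 3(i) are already of this kind. □

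**Corollary 2.** *Suppose that the smooth data satisfy (9), that $S$ is compact, and that (12) holds. A Pareto efficient solution $\bar x$ is Borwein proper if and only if every $x\in S$ with $f(x)=f(\bar x)$ satisfies (3). If (13) also holds, this is equivalent to strictly strong stationarity of all these points.*

**Proof.** Borwein properness depends only on the value $f(\bar x)$, which gives necessity.

Conversely, suppose that (2) holds, and pass to a subsequence with $x^\nu\to x^*$. If $f(x^*)\ne f(\bar x)$, then $x^*$ dominates $\bar x$, which is impossible. Thus $x^*$ is Pareto efficient and satisfies (3), but is not locally Borwein proper. This contradicts $E_1=\emptyset$. The last assertion follows from $E_2=\emptyset$. □

**Remark 2.** Theorems 1 and 2 of [7] concern individual problems with locally Lipschitz data. The results above require smoothness, and they concern generic data or almost every linear perturbation. In return, when $n-m\ge2p-2$, strictly strong stationarity is necessary and sufficient for a local Pareto solution to be locally Borwein proper. No convexity is needed, and no qualification involving the objectives has to be checked.

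## 4. Conclusions

For generic smooth multiobjective problems with vanishing constraints, we have found the exact dimensions in which first-order conditions recognize local Borwein properness among local Pareto solutions. Outside those ranges, we have found the largest dimension of each exceptional set. There are two obstructions. The first is a quadratic gain against a loss of higher order, which can persist under perturbation only with at least five objectives. The second is the need for different weights on different branches, which can persist already with two objectives. The proofs use third-order expansions and do not cover general locally Lipschitz data. The corresponding ranges for piecewise smooth objectives are left open.
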